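# Width turns d log d into d log(d/p): escaping mediocrity with scheduled one-pass SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a two-layer network with $p$ quadratic neurons needs to learn phase retrieval from $d$-dimensional Gaussian inputs by one-pass projected SGD. For fixed width, single samples and constant learning rates, Arnaboldi, Krzakala, Loureiro and Stephan found that width only changes the prefactor of $d\log d$. We show that the gain is unbounded once the width grows with $d$ and the batch size and the learning rates of the two layers follow a schedule. For $\log^{25}d\le p\le d/\log^{25}d$ and fixed noise variance $\Delta$, an explicit deterministic schedule reaches vanishing excess risk with $\frac{2+\Delta}{4}\,d\log(d/p)+O(d\log\log d)$ samples. At the top of this range the count is $O(d\log\log d)$. The network, loss and initialization are unchanged, and only a vanishing fraction of the samples is used in mini-batches. Without noise, no schedule does better, up to the $O(d\log\log d)$ term. With noise our lower bound has a smaller constant, which is attained if the labels are denoised.

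## 1 Introduction

We consider the problem of learning the target

$$y=z^2+\sqrt\Delta\,\varepsilon,\qquad z=w_\star\cdot x,\qquad x\sim\mathcal N(0,I_d),\quad \varepsilon\sim\mathcal N(0,1),$$

where $w_\star$ is an unknown unit vector, with the two-layer network

$$f(x)=\sum_{j=1}^p a_j\lambda_j^2,\qquad \lambda_j=w_j\cdot x,\qquad |w_j|=1 .$$

The excess risk $\mathcal R=\frac12\mathbb E(f-z^2)^2$ equals $1$ for the best constant predictor. A randomly initialized network stays near or above this level for a long time. Leaving this plateau is known as *escaping mediocrity*. The following is known about its cost.

- For one neuron, one-pass SGD with stable step sizes needs order $d\log d$ samples [2], and this order is achievable [3]. With a truncated activation, gradient descent that reuses its data needs only $O(d)$ [4].
- For fixed $p$, a frozen second layer and the best constant learning rate, Arnaboldi, Krzakala, Loureiro and Stephan [1] derived the escape cost
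$$n\simeq\frac14\Big(2+\Delta+\frac2p+\frac8{p^2}\Big)\,d\log d. \tag{1}$$
Width therefore gains at most a factor $(12+\Delta)/(2+\Delta)$. Their simulations indicate that training the second layer leaves the escape time essentially unchanged.
- At fixed width, the bounds for mini-batch SGD are again of order $d\log d$ [5], and the gain from width remains modest for teachers with several neurons [6].

We ask how far (1) can be lowered by choosing the width and the hyperparameters of SGD, with everything else kept as in [1].

**Summary of results —** Fix $\Delta\ge0$.

- For $\log^{25}d\le p\le d/\log^{25}d$, we construct a deterministic schedule of batch sizes and nonnegative layerwise learning rates that learns the target from $\frac{2+\Delta}4d\log(d/p)+O(d\log\log d)$ samples (Theorem 1). The large-width prefactor of (1) is kept, but $\log d$ becomes $\log(d/p)$.
- The mechanism is that the neurons jointly determine $w_\star$ long before any one of them does. One large first-layer step turns this information into an outlier of the second-layer Hessian. Unstable second-layer steps then extract it.
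- For $\Delta=0$ the count is optimal over all schedules, up to $O(d\log\log d)$ (Theorem 2). For $\Delta>0$ the two bounds match in order, and in the leading constant if labels may be denoised.

The construction does not contradict (1), which concerns fixed width and constant rates. It shows that the bounded gain belongs to that protocol, and is not forced by the architecture or by making a single pass.

**Further related work —** A random $p$-dimensional subspace has squared overlap about $p/d$ with a given direction. This head start is the classical benefit of oversampling in subspace iteration; see [7].

The closest work on neural networks is that of Ben Arous, Erdogdu, Vural and Wu [8]. There a time scale $\log(d/p)$ appears for population gradient flow with a wide quadratic teacher and student. Their SGD result is for updates on the Stiefel manifold and determines the sample complexity up to polylogarithmic factors, so it does not resolve the factor studied here. Dey [9] finds a sharp transition on the scale $d\log d$ for Oja's algorithm with one vector.

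Our schedule borrows large first-layer steps from [10, 11], and the use of unstable learning rates from work on catapults [12]. The lower bound adapts the idea of limiting the geometric growth of an overlap [13], and controls adaptive choices by mutual information as in [14]. Earlier lower bounds for SGD restrict the step size [2] or ignore logarithms [15]. The difficulty of covering all batch sizes and step-size schedules is noted in [4].

## 2 One-pass SGD with a schedule

**The algorithm —** Initially $a_j=1/p$, and the $w_j$ are independent and uniform on the sphere. Write $\mathcal E=y-f(x)$, and let $\hat{\mathbb E}$ be the average over a batch of $b$ fresh samples. A step with learning rates $\gamma,\eta\ge0$ is

$$w_j\leftarrow\frac{w_j+\gamma a_j\hat{\mathbb E}[\mathcal E\lambda_jx]}{|w_j+\gamma a_j\hat{\mathbb E}[\mathcal E\lambda_jx]|},\qquad a_j\leftarrow a_j+\eta\,\hat{\mathbb E}[\mathcal E\lambda_j^2]. \tag{2}$$

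For $b=1$ this is the projected SGD of [1] on the square loss, after rescaling. A *schedule* is a sequence of triples $(b,\gamma,\eta)$.

**Notation —** Let $L=\log d$. The matrix $W$ has rows $w_j$, and $Q=WW^\top$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a random variable. Constants $c,C>0$ depend only on $\Delta$. "With high probability" (whp) means with probability $1-o(1)$ as $d\to\infty$.

Two constants will appear:

$$\delta_{\rm sgd}=\frac{2+\Delta}4,\qquad \delta_\star=\frac1{\operatorname{Var}(\mathbb E[z^2\mid y])}.$$

The second is the spectral weak-recovery threshold of Mondelli and Montanari [16]. Comparing $\mathbb E[z^2\mid y]$ with $z^2$ and with its best affine approximation in $y$ gives $\frac12\le\delta_\star\le\delta_{\rm sgd}$. Both constants equal $\frac12$ when $\Delta=0$.

**The schedule —** Take any sequence $\omega\to\infty$ with $\omega^3\le\log L$. Put

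$$\delta=\delta_{\rm sgd},\qquad h=\frac{2}{(2+\Delta)d},\qquad \Lambda=e^{2\omega/\delta}.$$

Thus $\Lambda$ exceeds every fixed power of $\omega$, while $\Lambda=L^{o(1)}$.

| Stage | Number of steps | $b$ | $\gamma$ | $\eta$ |
|---|---|---|---|---|
| 1a | $\lceil\delta d\log(d/p)\rceil$ | $1$ | $ph$ | $0$ |
| 1b | $\lceil\omega^3d\rceil$ | $1$ | $ph/\omega^2$ | $0$ |
| 2 | $1$ | $1$ | $p/\sqrt d$ | $0$ |
| 3, long step | $1$ per round | $\lceil pL^{20}\rceil$ | $0$ | $\omega/\Lambda$ |
| 3, short steps | $\lceil L^3\rceil$ per round | $\lceil pL^{20}\rceil$ | $0$ | $1/(3p)$ |
| 4 | $1$ | $\lceil\omega d\rceil$ | $d^{10}$ | $0$ |
| 5 | $\lceil pL^{12}\rceil$ | $1$ | $0$ | $1/(pL)$ |

Stage 3 has $1+\lceil4L/\log\omega\rceil$ rounds. Each is a long step followed by the short steps. As an exception, the very first long step has $b=1$.

In the *denoised variant*, Stage 1 uses the label $\mathbb E[z^2\mid y]$ in place of $y$, and we set $\delta=\delta_\star$ and $h=1/d$.

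## 3 Escaping mediocrity with a wide network

**Theorem 1.** *Fix $\Delta\ge0$ and let $L^{25}\le p\le d/L^{25}$. For large $d$, the schedule above uses at most*

$$\delta\,d\log(d/p)+2\omega^3d$$

*samples, of which at most $2\omega d$ are in batches larger than one. With high probability it ends with $\mathcal R\le C\omega^{-1/4}$. Here $\delta=(2+\Delta)/4$, or $\delta=\delta_\star$ in the denoised variant.*

The sample counts follow from the table, since Stages 3 and 5 use $O(pL^{24})=o(d)$ samples. The risk bound follows from the five lemmas below. Each is conditional on the conclusions of the previous ones. They are proved in Appendices B–E.

### 3.1 The signal hidden in the plateau

With raw labels, Stage 1a is the algorithm of [1] at its optimal large-width learning rate, stopped early. Stage 1b lowers the rate, so that the signal outgrows the noise that it generates itself.

**Lemma 1.** *After Stage 1, whp, $W=mw_\star^\top+Z$ with $Zw_\star=0$ and*

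$$\Lambda/3\le|m|^2\le2\omega\Lambda,\qquad \max_j|m_j|\le L^{-5},\qquad \tfrac12I\preceq ZZ^\top\preceq C(\Lambda/\omega)I .$$

Every neuron is still nearly orthogonal to $w_\star$, and $\mathcal R=1+o(1)$. Yet the top right singular vector of $W$ is close to $\pm w_\star$. The remaining stages make SGD compute this vector.

### 3.2 An outlier in the second-layer Hessian

For fixed $W$, define $\Phi:\mathbb R^p\to L^2$ by $\Phi a=\sum_ja_j\lambda_j^2$. The Hessian of the risk in $a$ is

$$\Phi^*\Phi=\mathbf 1\mathbf 1^\top+2\,Q\circ Q,$$

where $\circ$ is the entrywise product. Let $k_1\ge\dots\ge k_p$ be its eigenvalues, and let $e_1,\dots,e_p$ be the corresponding orthonormal eigenfunctions of $\Phi\Phi^*$. Taking the trace and applying the Schur product theorem gives

$$\textstyle\sum_ik_i=3p,\qquad k_p\ge2\lambda_{\min}(Q). \tag{3}$$

After Stage 1, $Q$ has the spike $mm^\top$, but entrywise squaring destroys it. Stage 2 gives the neurons a macroscopic component along the direction $u$ of one random input. The cross term between this component and the spike survives the squaring. Put

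$$\psi(x)=(u\cdot x)(w_\star\cdot x)-u\cdot w_\star .$$

**Lemma 2.** *After Stage 2, the following hold whp.*

1. *We have $k_2\ge p/L$, $\ \Lambda\omega^{-1/2}\le k_3\le C\omega\Lambda$ and $k_4\le C\Lambda/\omega$. For a suitable sign of $e_3$, $\ \|e_3-\psi\|\le\omega^{-1/4}$.*
2. *We have $Q\succeq L^{-2}I$ and $\max_j|w_j\cdot w_\star|\le1/L$. Some neuron $j_0$ has $|w_{j_0}\cdot u|\ge\omega^{-1/8}$.*

### 3.3 Training the second layer

A long step amplifies the first three modes relative to the others. The short steps then remove the first two. Stage 3 is thus a power method for $e_3$. It runs in dimension $p$, which is why it costs only $o(d)$ samples.

**Lemma 3.** *After Stage 3, whp, there is a number $\Gamma$ with $|\Gamma|\ge c\sqrt\omega$ such that $\|\mathcal E/\Gamma-\psi\|\le2\omega^{-1/4}$. Moreover $\min_j|a_j|\ge d^{-10}$ and $|a|\le d^{14}$.*

### 3.4 Returning the signal to the first layer

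The residual is now nearly proportional to $(u\cdot x)(w_\star\cdot x)$. For a neuron that overlaps $u$, the gradient therefore points along $w_\star$, and one large step aligns it.

**Lemma 4.** *After Stage 4, whp, $\min_\pm|w_{j_0}\pm w_\star|\le C\omega^{-1/8}$ and $Q\succeq L^{-9}I$.*

What remains is a least-squares problem in $a$.

**Lemma 5.** *After Stage 5, whp, $\mathcal R\le C\omega^{-1/4}$.*

## 4 The limits of width

We now show that the dependence on $p$ in Theorem 1 is the best possible. The argument only uses the way in which SGD touches its inputs.

A *learner of rank $q$* keeps a matrix $U_t$ with at most $q$ orthonormal columns in $\mathbb R^d$, and a record of unlimited size. Its initial state is independent of the data, and the range of $U_0$ has a rotation-invariant law. On receiving a sample, it does two things:

- It appends $(U_t^\top x,\,|x|,\,y)$ to the record.
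- It forms the columns of $U_{t+1}$ as linear combinations of $x$ and the columns of $U_t$, with coefficients computed from the record.

Its prediction at a new input $x$ is any function of the record and of $U_t^\top x$.

Algorithm (2) is a learner of rank $2p$ under any schedule. Take $U_t$ to span the neurons and their partial gradient sums within the current batch. The coordinates of these vectors in $U_t$, their norms and the second layer are all functions of the record. This remains true for any activation, loss or depth, if the first layer has $p$ neurons. It also remains true if rates and batch sizes adapt to observed losses and gradient norms.

**Theorem 2.** *Fix $\Delta\ge0$. With probability $1-O(1/L)$, a learner of rank $q$ has $\mathcal R\ge1-o(1)$ at all times*

$$t\le\delta_\star\,d\,\big(\log(d/q)-14\log\log d\big),$$

*where $t$ counts samples.*

The proof is in Appendix F. Combining the two theorems gives the following.

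**Corollary 3.** *Let $\Delta=0$ and $L^{25}\le p\le d/L^{25}$. Some schedule reaches $\mathcal R=o(1)$ whp within $\frac12d\log(d/p)+2d\log\log d$ samples. Under every schedule, whp, $\mathcal R\ge1-o(1)$ throughout the first $\frac12d\log(d/p)-8d\log\log d$ samples.*

In the noiseless case there are three regimes of interest.

- For $p=d^{o(1)}$, every schedule needs $(\frac12-o(1))d\log d$ samples. This is the large-width value of (1). So the factor six found in [1] cannot be improved at subpolynomial width, even by changing the activation, loss or depth.
- For $p=d^\alpha$ with $0<\alpha<1$, the optimal cost is $(\frac{1-\alpha}2+o(1))d\log d$.
- For $p=\lfloor d/L^{25}\rfloor$, the optimal cost is $\Theta(d\log\log d)$. This beats every schedule for a single neuron by a factor of order at least $\log d/\log\log d$.

## 5 Conclusion

For noiseless phase retrieval and widths between $\log^{25}d$ and $d/\log^{25}d$, optimally scheduled one-pass SGD needs $\frac12d\log(d/p)+O(d\log\log d)$ samples. Within this range, width can remove almost the whole logarithm.

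The schedule is an existence proof and is not meant for practice. Its exponents are not optimized, and the risk becomes polynomially large during Stage 3.

Several questions remain open. We do not know whether the same count is possible with $b=1$ throughout, or with a frozen second layer. For raw noisy labels, we locate the optimal constant only within $[\delta_\star,\delta_{\rm sgd}]$. We also do not know whether larger widths allow $O(d)$ samples.

## Appendix A. Standard estimates

**(P) Gaussian polynomials** [17, 18]. Let $P\ne0$ be a polynomial of degree at most $k$ in independent standard Gaussians. With constants independent of the number of variables, its $L^s$ norms for fixed $1\le s<\infty$ are comparable, and

$$\mathbb P(|P|>t\|P\|)\le Ce^{-ct^{2/k}},\qquad \mathbb P(|P|\le t\|P\|)\le Ct^{1/k}.$$

If $k=2$ and $\lambda$ is a unit linear form in the variables, then also

$$\mathbb E[P^2\lambda^2]\ge c\|P\|^2,\qquad \operatorname{Var}(P\lambda^2)\ge c\|P\|^2. \tag{4}$$

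To see (4), condition on the coordinates orthogonal to $\lambda$. Each left side then defines a squared norm on the three-dimensional space of quadratics in $\lambda$.

**(G) Gaussian matrices** [19]. The singular values of a standard Gaussian $k\times n$ matrix with $k\le n$ are within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

**(F) Matrix martingales** [20]. Let $D_t$, $t\le d^2$, be adapted symmetric matrices of size at most $d$. Suppose that, given the past, $\mathbb E\|D_t\|^2\le d^2$ and $\mathbb P(\|D_t\|>K)\le d^{-20}$. Suppose also that $\sum_t\|\mathbb E_{t-1}D_t^2\|\le v$. Then whp all partial sums of $D_t-\mathbb E_{t-1}D_t$ have norm $O(\sqrt{vL}+KL)+o(1)$.

This is the matrix Freedman inequality applied to $D_t\mathbf 1\{\|D_t\|\le K\}$. By Cauchy–Schwarz, the truncation changes each conditional mean by at most $d^{-9}$.

## Appendix B. The first layer on the plateau: proof of Lemma 1

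**Rescaling —** Let $\tilde y$ be the label used in Stage 1, and put $\mathcal E_0=\tilde y-1$. This variable is centred, depends only on $(z,\varepsilon)$, and is subexponential (by Jensen's inequality in the denoised case). Let $\beta=\mathbb E[\mathcal E_0z^2]$ and $\sigma^2=\mathbb E\mathcal E_0^2$.

For raw labels, $(\beta,\sigma^2)=(2,2+\Delta)$. For denoised labels, $\beta=\sigma^2=1/\delta_\star$. In both cases $h=\beta/(\sigma^2d)$ and $\delta=\sigma^2/\beta^2$.

Let $n=O(dL)$ be the length of Stage 1, and let $h_t\in\{h,h/\omega^2\}$ be the value of $\gamma/p$ at step $t$. The neurons are the normalized rows $v_j/|v_j|$ of the matrix defined by

$$V_0=W_0,\qquad V_{t+1}=\frac{V_t(I+h_t\mathcal Exx^\top)}{\sqrt{1+h_t^2d\sigma^2}} .$$

Write $V_t=\mu_tw_\star^\top+V_t^\perp$ with $V_t^\perp w_\star=0$, and put $N_t=V_t^\perp V_t^{\perp\top}$. Define

$$g_t=\prod_{s<t}\frac{(1+h_s\beta)^2}{1+h_s^2d\sigma^2}.$$

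Up to $O(d^{-2})$, $\log g_t$ grows by $1/(\delta d)$ per step in Stage 1a, and by $(2\omega^{-2}-\omega^{-4})/(\delta d)$ per step in Stage 1b. Summing geometric series gives

$$g_n=(1+o(1))\frac{\Lambda d}p,\qquad \sum_{t<n}\frac{h_t^2}{g_t}\le\frac Cd,\qquad \sum_{t<n}d\,h_t^2g_t\le\frac{Cg_n}{\omega^2}. \tag{5}$$

Let $\tau$ be the first time, capped at $n$, at which one of the following fails:

$$N_t\succeq\tfrac12I,\qquad \|V_t\|^2\le L,\qquad \max_j|v_j|^2\le2. \tag{6}$$

By (G) and the law of large numbers, whp $N_0=I+o(1)$ and $|\mu_0|^2=(1+o(1))p/d$.

For $t<\tau$, the matrix $S=W^\top W/p$ has trace $1$ and norm at most $2L/p$. Since $\mathcal E=\mathcal E_0-(x^\top Sx-1)$, we get

$$\|\mathcal E-\mathcal E_0\|\le2\sqrt{L/p},\qquad \mathbb E[\mathcal Exx^\top]=\beta w_\star w_\star^\top-2S. \tag{7}$$

**The signal —** The vector $\hat\mu_t=\mu_t/\sqrt{g_t}$ satisfies

$$\hat\mu_{t+1}=\frac{\hat\mu_t+h_tg_t^{-1/2}\,\mathcal Ez\,V_tx}{1+h_t\beta}.$$

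For $t<\tau$ we have $|V_tSw_\star|\le2L|\mu_t|/p$. By (7), the conditional mean of the increment therefore has norm at most $4h_tL|\hat\mu_t|/p$. Since $\sum_th_t\le CL$, for $t\le\tau$ we obtain

$$\hat\mu_t=\mu_0+M_t+O(L^2/p)\max_{s<t}|\hat\mu_s|,$$

where $M$ is a martingale stopped at $\tau$ and the error is measured in Euclidean norm.

For a unit vector $e$, the increment of $e\cdot M$ has conditional $L^4$ norm at most $Ch_tg_t^{-1/2}|V_t^\top e|$. Apply the Doob and Burkholder inequalities, with (5) and (6), to the coordinate vectors and to $e=\mu_0/|\mu_0|$. This gives

$$\mathbb E\sup_t|M_t|^2\le\frac{Cp}d,\qquad \mathbb E\sup_t\frac{(\mu_0\cdot M_t)^2}{|\mu_0|^2}\le\frac{CL}d,\qquad \sum_j\mathbb E\sup_t(\mu_0+M_t)_j^4\le\frac{Cp}{d^2}.$$

By Markov's inequality, whp, for all $t\le\tau$,

$$\frac{pg_t}{2d}\le|\mu_t|^2\le\frac{\omega pg_t}d,\qquad \max_j\mu_{t,j}^2\le\frac{L\sqrt p\,g_t}d . \tag{8}$$

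The lower bound comes from projecting on $\mu_0$.

**The rest of the matrix —** Put $\ell=V_tx$, $\ell'=V_t^\perp x$ and $x^\perp=x-zw_\star$. Then $(1+h_t^2d\sigma^2)N_{t+1}=N_t+D$, where

$$D=h_t\mathcal E(\ell\ell'^\top+\ell'\ell^\top)+h_t^2\mathcal E^2|x^\perp|^2\ell\ell^\top .$$

Let $t<\tau$. By (7) and $V_t^\perp w_\star=0$, the first term has conditional mean $O(h_tL^2/p)$. In the second term, replacing $\mathcal E^2|x^\perp|^2$ by $d\mathcal E_0^2$ changes the mean by $O(h_t^2dL\sqrt{L/p})$. Also

$$\mathbb E[\mathcal E_0^2\ell\ell^\top]=\sigma^2N_t+\mathbb E[\mathcal E_0^2z^2]\,\mu_t\mu_t^\top .$$

The conditional mean of $N_{t+1}-N_t$ is therefore $\alpha_t\mu_t\mu_t^\top+O(L^2/(d\sqrt p))$, with $0\le\alpha_t\le Cdh_t^2$. The errors sum to $o(1)$.

Outside an event of conditional probability $d^{-20}$, we have $|\mathcal E|\le CL$, $|\ell|^2+|\ell'|^2\le CLp$ and $|x|^2\le2d$. These imply $\|D\|\le CL^3p/d$. Hölder's inequality gives $\mathbb E|De|^2\le CLp/d^2$ for every unit $e$. So (F) applies with $K=CL^3p/d$ and $v=CL^2p/d$. Whp, uniformly in $t\le\tau$,

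$$N_t=I+\sum_{s<t}\alpha_s\mu_s\mu_s^\top+o(1).$$

By (5) and (8), the sum is positive semidefinite, has norm at most $C\Lambda/\omega$, and has diagonal entries $o(1)$. It follows that $N_\tau\succeq(1-o(1))I$, that $\|V_\tau\|^2\le C\omega\Lambda=o(L)$, and that $|v_j|=1+o(1)$ uniformly in $j$.

Thus (6) still holds at time $\tau$, which forces $\tau=n$. Normalizing the rows of $V_n$ and using (8) with $p\ge L^{25}$ proves the lemma. ∎

## Appendix C. The second-layer Hessian: proof of Lemma 2

In this appendix $W,m,Z$ refer to the state before Stage 2, so $\|W\|^2\le L$. Let $x$ be the input of Stage 2. Put $u=x/|x|$ and $\kappa=\mathcal E|x|/\sqrt d$. The new neurons are

$$w_j'=s_ju+c_jw_j,\qquad s_j=\kappa\lambda_jc_j,\qquad c_j=\big(1+\kappa^2\lambda_j^2+2\kappa\lambda_j^2/|x|\big)^{-1/2}.$$

As in (7), $f(x)\to1$ in probability. So $\kappa$ converges in law to $y-1$, which is almost surely nonzero. Whp we also have $\max_j\lambda_j^2\le CL$, $|u\cdot w_\star|\le L/\sqrt d$ and $|Wu|=o(1)$.

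In particular, up to errors that are $o(1)$ uniformly in $j$, we have $s_j=\mathsf s(\kappa\lambda_j)$ and $c_j=\mathsf c(\kappa\lambda_j)$. Here $\mathsf c(t)=(1+t^2)^{-1/2}$ and $\mathsf s(t)=t\,\mathsf c(t)$.

**Three independent vectors —** Let $H$ be the $3\times p$ matrix with rows

$$(1/\sqrt p)_j,\qquad (s_j^2/\sqrt p)_j,\qquad (s_jc_jm_j/|m|)_j .$$

We claim that whp its smallest singular value is at least $\omega^{-1/8}$.

Up to $o(1)$, each entry of $HH^\top$ has the form $\sum_j\alpha_j\phi(\kappa\lambda_j)$, with $\phi$ bounded and Lipschitz. The weights $\alpha_j$ are $1/p$, $m_j/(|m|\sqrt p)$ or $m_j^2/|m|^2$. In each case $\sum|\alpha_j|\le1$ and $\sum\alpha_j^2\le L^{-10}$.

For a deterministic value of $\kappa$, the Gaussian Poincaré inequality bounds the variance of this sum by $C\kappa^2\|W\|^2\sum\alpha_j^2=o(1)$. The sum is also Lipschitz in $\kappa$, with a constant $C\sum|\alpha_j\lambda_j|$ of bounded expectation. It therefore concentrates uniformly over $\kappa$ in compact sets, and we may substitute the random value of $\kappa$. Since $\mathsf s\mathsf c$ and $\mathsf s^3\mathsf c$ are odd,

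$$HH^\top=\begin{pmatrix}1&\mathbb E\mathsf s^2&0\\ \mathbb E\mathsf s^2&\mathbb E\mathsf s^4&0\\0&0&\mathbb E\mathsf s^2\mathsf c^2\end{pmatrix}+o_{\mathbb P}(1).$$

The functions are evaluated at $\kappa g$ and averaged over $g\sim\mathcal N(0,1)$ only. This matrix is continuous in $\kappa$ and positive definite for $\kappa\ne0$. The claim follows.

**Part 2 —** The second row of $H$ has norm at least $\omega^{-1/8}$, so some $j_0$ has $|s_{j_0}|\ge\omega^{-1/16}$. Then $|w'_{j_0}\cdot u|\ge\omega^{-1/8}$. For every $j$ we have $|w_j'\cdot w_\star|\le2|u\cdot w_\star|+2|m_j|\le1/L$. Finally, projecting orthogonally to $u$ gives, whp,

$$W'W'^\top\succeq\operatorname{diag}(c_j)\,W(I-uu^\top)W^\top\operatorname{diag}(c_j)\succeq\tfrac13\min_jc_j^2\;I\succeq L^{-2}I .$$

**Part 1 —** From now on $x$ denotes a fresh input. The functions

$$\psi_1=1,\qquad \psi_2=\frac{(u\cdot x)^2-1}{\sqrt2},\qquad \psi_3=\psi$$

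are orthonormal up to $O(L/\sqrt d)$. Expanding $(w_j'\cdot x)^2$ gives

$$\Phi a=\Big(\sum_ja_j\Big)\psi_1+\sqrt2\Big(\sum_ja_js_j^2\Big)\psi_2+2\Big(\sum_ja_js_jc_jm_j\Big)\psi_3+\Phi_{\rm rem}a . \tag{9}$$

The remainder is the centred quadratic form with matrix $uv^\top+vu^\top+W^\top DW$, where $v=Z^\top(a_js_jc_j)_j$ and $D=\operatorname{diag}(a_jc_j^2)$.

We have $|v|\le C\|Z\||a|$. Since $W$ has unit rows, we also have

$$\|W^\top DW\|_F\le\|Z^\top DW\|_F+|W^\top Dm|\le C\big(\|Z\|+\|W\|\max_j|m_j|\big)|a| .$$

Lemma 1 then gives $\|\Phi_{\rm rem}\|\le C\sqrt{\Lambda/\omega}$.

Now apply Weyl's inequality for singular values twice.

- The first two terms of (9) form a rank-two map with second singular value at least $(1-o(1))\omega^{-1/8}\sqrt p$. The other terms have norm at most $C\sqrt{\omega\Lambda}$. Hence $k_2\ge p/L$ and $k_3\le C\omega\Lambda$.
- The first three terms form a rank-three map with third singular value at least $(2-o(1))\omega^{-1/8}|m|$. Hence $k_3\ge\Lambda\omega^{-1/4}$ and $k_4\le C\Lambda/\omega$.

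Each $e_i$ is the image under $\Phi$ of a vector of norm $k_i^{-1/2}$. So $e_1$ and $e_2$ lie within $L/\sqrt p$ of $\operatorname{span}(\psi_1,\psi_2)$, and $e_3$ lies within $C\omega^{-3/8}$ of $\operatorname{span}(\psi_1,\psi_2,\psi_3)$. As $e_3$ is a unit vector orthogonal to $e_1$ and $e_2$, it lies within $C\omega^{-3/8}\le\omega^{-1/4}$ of $\pm\psi$. ∎

## Appendix D. The power method in the second layer: proof of Lemma 3

Put $r_i=\mathbb E[(f-z^2)e_i]$. Then $|r|^2\le\|\mathcal E\|^2\le|r|^2+3+\Delta$. A second-layer step acts by

$$r_i\leftarrow r_i+\eta k_i\hat{\mathbb E}[\mathcal Ee_i]=(1-\eta k_i)r_i+\eta k_i\xi_i, \tag{10}$$

where $\xi_i=(\hat{\mathbb E}-\mathbb E)[\mathcal Ee_i]$. We track

$$A=|(r_1,r_2)|,\qquad T=|r_3|,\qquad B=|(r_4,\dots,r_p)|,\qquad R=1+A+T+B .$$

Given the past, $\xi_i$ is a Gaussian polynomial of degree four with $\|\xi_i\|\le CR/\sqrt b$. By (P) and a union bound, whp every mini-batch step of Stage 3 satisfies

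$$\max_i|\xi_i|\le\epsilon R,\qquad \epsilon=L^{-7}p^{-1/2}.$$

We work on this event.

**The short steps —** Suppose that they begin with

$$A\le2pG,\qquad T\le C\omega^2G,\qquad B\le CG \tag{11}$$

for some $G\ge1$. We show that, throughout the short steps,

$$T_t=(1+o(1))T_0+O(L^2\epsilon G), \tag{12}$$

and that at their end $1+A+B\le C'G$.

For $i=1,2$ we have $1/(3L)\le\eta k_i\le1$. As long as $1+T+B\le LG$, equation (10) gives

$$A_{t+1}\le\Big(1-\frac1{3L}\Big)A_t+2\epsilon(A_t+LG).$$

Hence $A_t\le2pGe^{-t/(4L)}+G$, and $\sum_tR_t\le CpLG$ over the $\lceil L^3\rceil$ steps.

For $i\ge3$ we have $\eta k_i\le L/p$. The total noise added to $r_i$ is thus at most $CL^2\epsilon G$. The product of its contraction factors lies in $[1-o(1),1]$. This gives (12), and $B_t\le B_0+CL^{-5}G$. By induction, the condition $1+T+B\le LG$ never fails. At the end $A\le2G$, as required.

**The first round —** For a long step, Lemma 2 and (3) give

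$$\eta k_1\le p,\qquad \sqrt\omega\le\eta k_3\le C\omega^2,\qquad \eta k_4\le C. \tag{13}$$

Before the first one, $a_j=1/p$ and so $R\le C$. Also $\|\mathcal E\|\ge1$, because

$$\|\mathcal E\|^2\ge2\|W^\top W/p-w_\star w_\star^\top\|_F^2\ge2(1-L^{-2})^2 .$$

This step uses one sample. By (P), whp $|\mathcal Ee_i(x)|\le L^3$ for all $i$, and both $|\mathcal E|$ and $|e_3(x)|$ are at least $\omega^{-1/8}$. After the step, $T\ge\omega^{1/4}-C$, and (11) holds with $G=\sqrt pL^3$. Since $L^2\epsilon G=L^{-2}$, the round ends with

$$T\ge1,\qquad \varrho:=\frac{1+A+B}T\le C\sqrt pL^3 .$$

**Later rounds —** Suppose that a round starts with these two bounds. Take $G=R=(1+\varrho)T$, so that $L^2\epsilon G\le CL^{-2}T$.

By (10) and (13), the long step leads to a state satisfying (11), and multiplies $T$ by at least $(1-o(1))\sqrt\omega$. At the end of the round, therefore,

$$T'\ge\tfrac12\sqrt\omega\,T,\qquad \varrho'\le C(1+\varrho)/\sqrt\omega,\qquad R'\le C\omega^2R .$$

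The constants do not depend on the round, and the two starting bounds are preserved.

After $K=\lceil4L/\log\omega\rceil$ such rounds we have $(C/\sqrt\omega)^K\le1/d$. Hence

$$\varrho\le C/\sqrt\omega,\qquad R\le\omega^{3(K+1)}\sqrt pL^3\le d^{13}.$$

Set $\Gamma=-r_3$. Then $|\Gamma|\ge1/\varrho\ge c\sqrt\omega$ and $\|\mathcal E/\Gamma-e_3\|\le C\varrho$. Together with Lemma 2, this proves the first assertion.

**The weights —** By (3), $|a|\le L\|f\|\le d^{14}$.

Given the state before the last short step, each final $a_j$ is a Gaussian polynomial of degree four. At that moment $\|\mathcal E\|\ge T\ge1$. By (4), the standard deviation of $a_j$ is at least $c/(p\sqrt b)\ge d^{-2}$. So (P) gives $\mathbb P(|a_j|<d^{-10})\le Cd^{-2}$. A union bound over $j$ finishes the proof. ∎

## Appendix E. Alignment and the final fit

### E.1 Proof of Lemma 4

Let $P=\mathcal E/\Gamma$, a polynomial of degree two with $\|P\|=1+o(1)$. Let $Y_j=\hat{\mathbb E}[P\lambda_jx]$. Up to sign and normalization, the new $j$-th neuron is

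$$\tilde w_j=Y_j+\frac{w_j}{\gamma a_j\Gamma}.$$

By Lemma 3, the last term has norm at most $C/\sqrt\omega$.

**Alignment —** For every $\phi\in L^2$ we have $|\mathbb E[\phi\lambda_jx]|\le\sqrt3\|\phi\|$. Also $\mathbb E[\psi xx^\top]=uw_\star^\top+w_\star u^\top$. Hence

$$\mathbb EY_j=(w_j\cdot u)\,w_\star+O(\omega^{-1/4}).$$

Moreover $\mathbb E|Y_j-\mathbb EY_j|^2\le Cd/b\le C/\omega$. So whp $\tilde w_{j_0}=(w_{j_0}\cdot u)w_\star+O(\omega^{-1/4})$. Since $|w_{j_0}\cdot u|\ge\omega^{-1/8}$, the first assertion follows.

**Conditioning —** The vector $g=Q^{-1/2}\lambda$ is standard Gaussian in $\mathbb R^p$. By (4), $\mathbb E[P^2gg^\top]\succeq cI$. By (F), with $K=CL^3p/b$ and $v=Cp/b$, the batch average differs from this mean by $o(1)$ whp. Thus

$$\hat{\mathbb E}[P^2\lambda\lambda^\top]\succeq cQ\succeq cL^{-2}I .$$

Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(w_\star,w_1,\dots,w_p)$. For each sample, $\Pi x$ is independent of $(P,\lambda)$. Condition on all the values of $(P,\lambda)$ in the batch. The matrix with rows $\Pi\tilde w_j=\Pi Y_j$ is then distributed as $(b^{-1}\hat{\mathbb E}[P^2\lambda\lambda^\top])^{1/2}$ times a standard Gaussian matrix with $p$ rows and at least $d-p-1$ columns. By (G), whp the Gram matrix of the $\tilde w_j$ is at least $cL^{-2}\omega^{-1}I$.

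Finally, $|Y_j|^2$ is a nonnegative Gaussian polynomial of degree eight with bounded mean. By (P), whp $|\tilde w_j|\le2L^3$ for all $j$. After normalization, the Gram matrix is at least $cL^{-8}\omega^{-1}I\succeq L^{-9}I$. ∎

### E.2 Proof of Lemma 5

Define $k_i,e_i,r_i$ for the new first layer. By (3), $k_i\ge L^{-9}$. Since $\|f\|^2\le3p|a|^2$, Stage 5 begins with $r_i^2\le k_id^{30}$.

With $b=1$ and $\eta=1/(pL)$, equation (10) and (P) give

$$\mathbb E\,r_{i,t+1}^2\le(1-2\eta k_i)\,\mathbb E\,r_{i,t}^2+C\eta^2k_i^2\,(1+\mathbb E|r_t|^2).$$

Suppose that $\mathbb Er_{i,t}^2\le k_i\nu_t$ for all $i$, where $\nu_t\ge C\eta$. Then $\mathbb E|r_t|^2\le3p\nu_t$. Since $3Cp\eta\le1$,

$$\mathbb E\,r_{i,t+1}^2\le k_i\big[\nu_t-\eta k_i(\nu_t-C\eta)\big].$$

We may therefore take $\nu_0=d^{30}$ and $\nu_{t+1}-C\eta=(1-\eta L^{-9})(\nu_t-C\eta)$. After $\lceil pL^{12}\rceil$ steps,

$$\mathbb E|r|^2\le3p\,(C\eta+d^{30}e^{-L^2})=O(1/L).$$

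So $|r|^2\le L^{-1/2}$ whp. By Lemma 4,

$$2\mathcal R=|r|^2+\operatorname{dist}(z^2,\operatorname{range}\Phi)^2\le L^{-1/2}+\|z^2-\lambda_{j_0}^2\|^2\le C\omega^{-1/4}.$$

This proves Lemma 5 and completes the proof of Theorem 1. ∎

## Appendix F. The lower bound: proof of Theorem 2

We may assume $q\le d/L^{14}$, since otherwise the statement is empty. Let $\rho_t=|U_t^\top w_\star|^2$. Then $\mathbb E\rho_0\le q/d$, and

$$\mathcal R\ge\tfrac12\,\mathbb E\operatorname{Var}(z^2\mid U_t^\top x)=1-\rho_t^2 .$$

So it suffices to show that $\rho_t$ stays small.

Cut the stream into blocks of $b=\lfloor d/L^4\rfloor$ samples. Condition on everything before a given block. Let $V$ be the range of the current matrix $U$, and suppose that its overlap is $\rho\le L^{-6}$. Write

$$w_\star=\sqrt\rho\,v+\sqrt{1-\rho}\,\vartheta$$

with unit vectors $v\in V$ and $\vartheta\in V^\perp$.

For the samples of the block, let $x_i'$ be the projection of $x_i$ on $V^\perp$, and put $\zeta_i=\vartheta\cdot x_i'$. Let $\mathcal G$ be generated by all the labels in the block and all the projections of its inputs on $V$. Given $\mathcal G$, the $\zeta_i$ are independent. The vectors $x_i'-\zeta_i\vartheta$ are independent Gaussians, and they are independent of $(\mathcal G,\zeta)$.

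**What the labels reveal —** Put $\bar\zeta_i=\mathbb E[\zeta_i\mid\mathcal G]$. We claim that

$$\mathbb E\bar\zeta_i^2\le(1/\delta_\star+C/L)\,\rho . \tag{14}$$

This is clear if $\rho=0$. Otherwise drop the index and let $\xi=v\cdot x$, so that $\bar\zeta=\mathbb E[\zeta\mid\xi,y]$. We have

$$\mathbb E\big[z\,\big|\,\xi,|z|\big]=|z|\tanh\frac{\sqrt\rho\,\xi|z|}{1-\rho}.$$

Using $|\tanh t-t|\le|t|^3$ and $\zeta=(z-\sqrt\rho\,\xi)/\sqrt{1-\rho}$, we obtain

$$\bar\zeta=\sqrt\rho\,\xi\,\mathbb E[z^2-1\mid\xi,y]+O(\rho^{3/2})\quad\text{in }L^2 .$$

Split $z^2-1=\phi(y)+\chi$, where $\phi(y)=\mathbb E[z^2-1\mid y]$. Then

$$\|\xi\phi(y)\|^2=\mathbb E[(1-\rho+\rho z^2)\phi(y)^2]=1/\delta_\star+O(\rho).$$

It remains to bound $\Psi=\xi\,\mathbb E[\chi\mid\xi,y]$. It has bounded fourth moment, so for any $M>0$,

$$\mathbb E\Psi^2\le\mathbb E\big[\xi\chi\Psi\mathbf 1\{|\Psi|\le M\}\big]+C/M^2 .$$

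The expectation on the right would vanish if $\xi$ were independent of $(z,y)$. The chi-square divergence of the true law from that product law is $\rho/(1-\rho)$. By Cauchy–Schwarz, the expectation is at most $CM\sqrt\rho$. Choosing $M=\rho^{-1/6}$ gives $\|\Psi\|\le C\rho^{1/6}\le C/L$, which proves (14).

**What else the learner sees —** After $i$ samples of the block, project the columns of the learner's matrix on $V^\perp$ and apply Gram–Schmidt. Call the result $U_i'$. Put

$$\rho_i'=|U_i'^\top\vartheta|^2,\qquad \bar\rho=\max_{i\le b}\mathbb E\rho_i',\qquad o_i=(U_{i-1}'^\top x_i',\,|x_i'|).$$

The learner's overlap at that moment is at most $\rho+\rho_i'$.

Let $X$ be the matrix with rows $x_1',\dots,x_b'$. The observation $o_i$ determines the Gram matrix of $(U_{i-1}',x_i')$. By induction, the following are functions of $(\mathcal G,o_1,\dots,o_i)$:

- the learner's record;
- the coordinates of its current matrix in the basis $(U,U_i')$;
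- a matrix $H_i$ with at most $q$ columns such that $U_i'=X^\top H_i$.

Every $\rho_i'$ is at most the squared projection of $\vartheta$ on the row space of $X$. That quantity has law $\mathrm{Beta}(b/2,(D-b)/2)$, where $D=\dim V^\perp$. Consequently

$$\mathbb P\big(\max_i\rho_i'>2b/d\big)\le Ce^{-cb},\qquad \mathbb E\big[-\tfrac12\log(1-\rho_i')\big]\le\bar\rho+Ce^{-cb}. \tag{15}$$

We next bound the mutual information $I=I(\zeta;o_1,\dots,o_b\mid\mathcal G)$ by the chain rule. Let $k$ be the number of columns of $U_{i-1}'$. As a reference law for $o_i$, take the law it has when $x_i'$ is an independent standard Gaussian. This depends only on $k$.

By convexity, the $i$-th term of the chain rule is at most the expected relative entropy, with respect to this reference, of the law of $o_i$ given $(\mathcal G,\zeta,x_1,\dots,x_{i-1})$. That conditional law depends only on $U_{i-1}'$ and $\zeta_i$, and $\zeta_i\sim\mathcal N(0,1)$ is independent of $U_{i-1}'$. Averaging over $\zeta_i$ therefore gives the mutual information between $\zeta_i$ and $o_i$ for fixed $U'_{i-1}$. This equals

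$$-\tfrac12\log(1-\rho_{i-1}')+\mathsf h(\chi^2_{D-k})-\mathsf h(\chi^2_{D-k-1}),$$

where $\mathsf h$ is differential entropy. Since $\mathsf h(\chi^2_n)=\frac12\log(4\pi en)+O(1/n)$, summing over $i$ and using (15) gives

$$I\le b\bar\rho+C. \tag{16}$$

**Growth within one block —** Let $\Pi_i$ project onto the column space of $H_i$. As $X^\top H_i$ has orthonormal columns, $\|H_i\|\le1/s_{\min}(X)$. Hence

$$\rho_i'=|H_i^\top\zeta|^2\le|\Pi_i\zeta|^2/s_{\min}(X)^2 .$$

By (G), $s_{\min}(X)^2\ge d(1-1/L)$ except with probability $2e^{-b/2}$. On the exceptional event we use $\rho_i'\le1$.

Let $\tilde\zeta_l$ be $\zeta_l\mathbf 1\{|\zeta_l|\le L\}$ minus its conditional mean given $\mathcal G$. Then $\mathbb E|\zeta-\bar\zeta-\tilde\zeta|^2\le1$.

Take any fixed projection $\Pi$ of rank at most $q$, and an independent standard Gaussian vector $g$. Hoeffding's lemma gives

$$\mathbb E\big[e^{|\Pi\tilde\zeta|^2/(4L^2)}\,\big|\,\mathcal G\big]=\mathbb E\big[e^{\Pi g\cdot\tilde\zeta/(\sqrt2L)}\,\big|\,\mathcal G\big]\le\mathbb E\,e^{|\Pi g|^2/4}\le2^{q/2}.$$

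The Donsker–Varadhan inequality, applied conditionally on $\mathcal G$, now yields $\mathbb E|\Pi_i\tilde\zeta|^2\le4L^2(I+q)$.

Combine this with (14), (16) and the inequality $(s+t)^2\le(1+1/L)s^2+(1+L)t^2$. We get

$$d(1-1/L)\,\bar\rho\le(1/\delta_\star+C/L)\,b\rho+CL^3(b\bar\rho+q).$$

Since $L^3b\le d/L$, this rearranges to

$$\bar\rho\le\kappa\rho+CL^3q/d,\qquad \kappa=(1/\delta_\star+C/L)\,b/d. \tag{17}$$

**Iteration —** Let $\tilde\rho_k$ be the overlap after $k$ blocks, frozen once it exceeds $L^{-6}$. By (17),

$$\mathbb E\tilde\rho_{k+1}\le(1+\kappa)\,\mathbb E\tilde\rho_k+CL^3q/d,$$

and hence $\mathbb E\tilde\rho_k\le CL^7(q/d)e^{\kappa k}$.

Let $n=\delta_\star d(\log(d/q)-14\log L)$ and $k=\lceil n/b\rceil=O(L^5)$. Then $\kappa k\le n/(\delta_\star d)+C$, so $\mathbb E\tilde\rho_k\le CL^{-7}$. By Markov's inequality, with probability $1-O(1/L)$ the overlap is at most $L^{-6}$ at the start of all $k$ blocks.

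By (15) and a union bound, it then stays below $L^{-6}+2L^{-4}$ inside these blocks as well. Therefore $\mathcal R\ge1-\rho_t^2=1-o(1)$ for all $t\le n$. ∎
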